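# Optimal Encodings for Data-Aware Sensitivity Analysis of Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree ensemble is sensitive to a set of features if changing only those features can reverse a confident prediction. Verifying this is NP-hard, as is verifying local robustness. NP-hardness does not tell us how much exhaustive search can be avoided, or whether reasoning about two inputs costs more than reasoning about one. We answer both questions for three standard kinds of exact encoding. For ensembles with $n$ leaves and a fixed number $d\ge3$ of features, $k$ of them sensitive, the governing exponent is

$$e=\operatorname{median}\{d/2,\ d-k,\ (d+k)/2\}.$$

First, we show that linear formulations, decomposable circuits and monotone circuits for the problem need size $n^{e-\varepsilon}$ for every $\varepsilon>0$, already at depth 2. These bounds use no complexity assumption. Second, we match them at every depth. We build a linear formulation in time $n^{e+o(1)}$, and for scores of bounded precision we find the most likely counterexample pair and count all counterexample pairs in the same time. Third, we decide sensitivity for arbitrary real leaf values in time $O(n^{0.764d+1})$. The exponent for a single input is $d/2$. Thus sensitivity needs polynomially larger encodings than robustness exactly when fewer than half of the features are sensitive.

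## 1 Introduction

Decision tree ensembles are a standard model for tabular data, and they are often used to make decisions about people. An auditor of such a model wants to know whether a few designated features can reverse its decision by themselves. This is the *feature sensitivity* problem. It asks for a *counterexample pair*: two inputs that agree outside a set $F$ of features and receive confident, opposite predictions.

Ahmad et al. (2025) proved the problem NP-hard for trees of depth 3. Varshney et al. (2026) extended the hardness to depth 1 and gave an optimized mixed-integer linear programming (MILP) encoding. They also introduced a *data-aware* version, in which the pair must avoid empty regions of the data and maximize a product of marginal probabilities.

Their work raises two basic questions. The first is how good an encoding can be. They obtain large speedups by adding constraints that tie the two inputs together, but it is unknown how many constraints an exact linear description needs. The second concerns the source of the difficulty. They argue that quantifying over two inputs makes sensitivity harder than robustness, yet they also observe that their tool speeds up when the two inputs may differ in more features. NP-hardness cannot distinguish any of these cases.

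We answer both questions in the worst case. Fix the number $d\geq3$ of features and the number $k=|F|$, and let $n$ be the total number of leaves. Enumerating the grid of thresholds takes about $n^d$ steps. We show that optimal encodings have size $n^{e\pm o(1)}$, where $e=e(d,k)$ is as follows.

| Sensitive features | Exponent $e$ | What determines the cost |
|---|---|---|
| $k\le d/3$ | $(d+k)/2$ | a joint search over both inputs |
| $d/3\le k\le d/2$ | $d-k$ | the number of settings of the shared features |
| $k\ge d/2$ | $d/2$ | a search over one input |

The exponent rises from $d/2$ to $2d/3$ and then falls back to $d/2$. Our main contributions are:

- We prove unconditional lower bounds of $n^{e-\varepsilon}$ for linear formulations, decomposable circuits and monotone circuits (Theorems 3.5–3.7). They hold for depth-2 trees with scores of constant precision.
- We construct matching encodings for trees of any depth (Theorems 4.5 and 5.1). For bounded precision, this solves data-aware sensitivity in time $n^{e+o(1)}$, also for multi-class ensembles.
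- We separate sensitivity from robustness (Corollary 5.2).
- We decide sensitivity for arbitrary real leaf values in time $n^{e+o(1)}$ if $k>d/3$, and in time $O(n^{0.764d+1})$ for every $k$ (Theorem 6.1).

The lower bounds concern these three kinds of encoding. We do not claim that $e$ is optimal for unrestricted algorithms, or for branch-and-cut searches that adapt to the leaf values.

**Related Work.** MILP encodings of ensembles were introduced by Kantchelian et al. (2016). Mišić (2020) and Biggs and Perakis (2023) studied their tightness. Chen et al. (2019) verify robustness in time $O(n^d)$ for fixed $d$, and Naik et al. (2026) count sensitive regions using decision diagrams. We know of no earlier tight size bounds for sensitivity encodings.

The closest algorithms are those for Klee's measure problem, which process $n$ boxes in $D$ dimensions in about $n^{D/2}$ steps (Overmars and Yap, 1991; Chan, 2013; Barbay et al., 2017). Our Lemma 4.2 adapts their method. Applying it to the whole pair gives the exponent $(d+k)/2$, and applying it to each setting of the shared features gives $d-k/2$. Both equal $3d/4$ at $k=d/2$, where our new Lemma 4.3 gives $d/2$.

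Chan (2010) and Backurs et al. (2016) reduced clique problems to box problems. Storing vertices as digits, with some words reversed, is an idea of Künnemann (2022), developed by Gorbachev and Künnemann (2023). Our layout uses it to make two inputs constrain each other although no tree sees both. The weighted clique and hyperclique hypotheses used in this literature were recently refuted (Alman and Vassilevska Williams, 2026; Fischer, 2026), which is one reason to seek unconditional bounds.

**Organization of the Paper.** Section 2 fixes notation. Section 3 defines the problem and proves the lower bounds. Section 4 constructs the optimal encoding, and Section 5 applies it to data-aware verification. Section 6 treats multi-class and real-valued ensembles, and Section 7 concludes.

## 2 Preliminaries

A decision tree has guards $x_i<\tau$ at its internal nodes and real values at its leaves. The *raw score* $f(x)$ of an ensemble $\mathcal E$ is the sum of the leaf values reached by $x\in\mathbb R^d$. The probability of class 1 is $\mathrm{Sigmoid}(f(x))$. The ensemble has *precision* $W$, a positive integer, if all leaf values are integer multiples of a given unit $\lambda>0$ and $|f(x)|\le W\lambda$ for all $x$.

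The thresholds of a feature divide the real line into finitely many pieces, which we call its *values*. We identify inputs that have the same values, so each feature becomes a finite ordered *axis*. A *box* is a product of intervals of values. Each reachable leaf is a box $B$, with leaf value $\mathrm{val}(B)$.

A *gap* is a position between two consecutive values. On each axis, a box is delimited by at most two gaps, its *endpoints*. It *cuts* an interval if one of these lies between two values of the interval. If a box does not cut an interval, its projection either contains that interval or misses it.

We write $x=(y,z)$, where $y$ lists the $m=d-k$ shared features and $z$ lists the $k$ features in $F$. A *pair* is a triple $(y,z,z')$, standing for the inputs $(y,z)$ and $(y,z')$. It has $d+k$ coordinates.

Throughout, $d\ge3$ is fixed, $1\le k\le d$ unless stated otherwise, and $e=e(d,k)$. Hidden constants may depend on $d$. Arithmetic operations and comparisons have unit cost.

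## 3 Feature Sensitivity and Lower Bounds

We use the problem formulation of Varshney et al. (2026).

**Definition 3.1.** Let $0\le g<1/2$ and $\delta=\mathrm{Sigmoid}^{-1}(1/2+g)$. A pair is a *counterexample* if $f(y,z)\ge\delta$ and $f(y,z')\le-\delta$. The ensemble is *$(g,F)$-sensitive* if a counterexample exists.

In the *data-aware* problem we are also given boxes called *cavities*, which both inputs must avoid, and nonnegative weights $\pi_i$ on the values of each feature. We seek a counterexample maximizing the *utility* $\pi(y,z)\pi(y,z')$, where $\pi(x)=\prod_i\pi_i(x_i)$. The size $n$ counts both leaves and cavities.

**Definition 3.2.** We consider three encodings.

1. The *pair polytope* $Q$ is the convex hull, over all pairs, of the vectors $(l^{(1)},l^{(2)})$ indicating the leaves reached by the two inputs. A *linear formulation* is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $Q$. Its size is its number of inequalities.
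2. The *counterexample function* has a Boolean variable for each threshold of each of the $d+k$ coordinates. It is true exactly on the assignments that describe counterexamples avoiding the cavities. A *DNNF* is a circuit of literals, $\vee$-gates and $\wedge$-gates in which the children of each $\wedge$-gate mention disjoint variables. It is *deterministic* if the children of each $\vee$-gate are mutually exclusive. Its size is its number of wires.
3. The *cavity function* has one input bit per cavity, with 1 meaning that the cavity is dropped. It is true if some counterexample avoids the remaining cavities. We measure the size of *monotone circuits* for it.

The structural constraints of the two-copy MILP, including the unaffected-leaf equations of Varshney et al., describe a relaxation of $Q$. The first measure asks how large this relaxation must grow to become exact. The second covers ordered binary decision diagrams and the other standard decomposable languages (Darwiche and Marquis, 2002). The third concerns the data-aware decision problem itself.

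### 3.1 Encoding Cliques in a Pair

We write feature values in base $N$ and store one vertex of a graph in each digit. Reading the $p$-th digit of one feature together with the $p'$-th digit of another takes about $N^{p+p'}$ leaves. Leading digits are therefore cheap and trailing digits are expensive. Moreover, no leaf can compare a digit of $z$ with a digit of $z'$.

Fix an integer $t\ge1$. A *layout* assigns a word of length at most $2t$ to each coordinate of the pair. The *depth* of a position is its index in its word, starting from 1. Side 1 consists of the words of $y$ and $z$, and side 2 of the words of $y$ and $z'$. Two distinct positions form a *link* if they lie on a common side and their depths sum to at most $2t+1$.

**Lemma 3.3.** For $0\le k\le d$, there is a layout with $K=2et$ symbols such that:

1. every symbol occurs once or twice, and in the latter case its occurrences form a link;
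2. any two distinct symbols have occurrences that form a link.

*Proof.* If $k\ge m$, give each word on side 1 its own $t$ symbols and leave the words of $z'$ empty. This uses $dt=2et$ symbols, and both conditions hold.

Otherwise let $h=\min(m,2k)$, so that $m+h=2e$. Begin each shared word with its own $t$ *private* symbols. Choose $h$ of the $2k$ words of $z$ and $z'$, and let the $i$-th chosen word be $b_{i,1}\cdots b_{i,t}$. Append its reversal to the $i$-th shared word. Leave the other words empty. Figure 1 gives an example.

The symbol $b_{i,j}$ has depths $j$ and $2t+1-j$, which proves the first condition. Every symbol has an occurrence of depth at most $t$, and private symbols lie on both sides. So a private symbol is linked to every other symbol.

Finally, consider $b_{i,j}$ and $b_{i',j'}$ with $j\le j'$. Take the sensitive occurrence of the former and the shared occurrence of the latter. They lie on a common side, and their depths sum to $j+2t+1-j'\le 2t+1$. ∎

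```
y1 :  a1 a2 a3 b3 b2 b1        z  :  b1 b2 b3
y2 :  a4 a5 a6 c3 c2 c1        z' :  c1 c2 c3
```

*Figure 1: The layout for $d=3$, $k=1$, $t=3$. The first input compares $b_i$ with $c_j$ when $i\le j$, and the second does so when $i\ge j$.*

We now turn the layout into trees. In the rest of this section, hidden constants may also depend on $t$.

**The axes.** A shared feature whose word has length $\ell$ gets $N^\ell$ values, identified in lexicographic order with the strings in $[N]^\ell$. A sensitive feature whose two words have lengths $\ell_1,\ell_2$ gets $N^{\ell_1}$ *low* values followed by $N^{\ell_2}$ *high* values. Low values supply the digits of its side-1 word, and high values those of its side-2 word. The digits of the other word are then undefined.

Call a pair *proper* if all coordinates of $z$ are low, all coordinates of $z'$ are high, and the occurrences of each symbol carry the same digit. Proper pairs correspond bijectively to vectors $v\in[N]^K$.

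**The trees.** A digit of depth $p$ is constant or undefined on each of at most $N^p+1$ intervals. Consider an integer-valued function of the two digits of a link, set to zero where either is undefined. It is constant on each cell of a grid with $O(N^{2t+1})$ cells in at most two features. Taking differences along each axis expresses it as an integer combination of the functions

$$\mathbf 1[x_i<\tau]\cdot\mathbf 1[x_j<\tau'],$$

where $\tau,\tau'$ range over the grid thresholds and $+\infty$. Each of these is the indicator of a leaf in a tree of depth at most 2.

The *skeleton* consists of these trees for all links, together with a stump for every threshold. It has $O(N^{2t+1})$ leaves.

**Lemma 3.4.** Let $0<g<1/2$, and let $G$ be a $K$-partite graph whose parts are copies of $[N]$. The skeleton can be given leaf values, of precision independent of $N$, such that the counterexamples are exactly the proper pairs that encode $K$-cliques of $G$.

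*Proof.* Associate a test with each link. If the two symbols are equal, the test requires equal digits. Otherwise it requires the two digits to be adjacent in the corresponding parts of $G$. A test with an undefined digit does not fail.

Let $L$ be the number of links. For an input $x$, let $U$ count the failed tests between shared positions. Let $V_\sigma$ count the failed tests that involve a sensitive position of side $\sigma$. Let $\chi_j$ be $+1$ if the $j$-th sensitive feature is low, and $-1$ otherwise. With $\Lambda=(L+1)^2$, put

$$f=\Lambda\sum_{j=1}^k\chi_j-U-V_1+(L+1)V_2,\qquad \delta=k\Lambda .$$

The skeleton represents $f$ with integer leaf values. The last three terms together have absolute value less than $\Lambda$, so $|f|\le(k+1)\Lambda$.

The inequality $f\ge\delta$ forces all sensitive features to be low. In that case $f=\delta-U-V_1$, so the inequality holds exactly when $U=V_1=0$. Likewise, $f\le-\delta$ forces all sensitive features to be high. In that case $f=-\delta-U+(L+1)V_2$, so the inequality holds exactly when $V_2=0$.

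Thus a pair is a counterexample exactly when $z$ is low, $z'$ is high and all tests pass. By Lemma 3.3, these are the proper pairs encoding cliques. Rescaling the leaf values gives the required $g$. ∎

### 3.2 Three Lower Bounds

Each proof below gives a bound of $\Omega((N/\log N)^K)$ for instances of size $n=O(N^{2t+1})$. Since $K/(2t+1)\to e$ as $t\to\infty$, this exceeds $n^{e-\varepsilon}$ once $t$, and then $N$, is large enough. Fix $\varepsilon>0$ and $0<g<1/2$.

The first proof combines the unique-disjointness inequalities of Fiorini et al. (2015) with a sunflower argument. Lee et al. (2015) bound related matrices by other methods.

**Theorem 3.5.** There are arbitrarily large ensembles of depth 2 for which every linear formulation of $Q$ has size at least $n^{e-\varepsilon}$.

*Proof.* Take the skeleton. Add the number of high coordinates of $z$, the number of low coordinates of $z'$, and the number of equality tests failed by the two inputs. This is an affine function of the leaf indicators. It is nonnegative and vanishes exactly on proper pairs. Hence the proper pairs span a face $Q_0$ of $Q$. A formulation of $Q$ of size $r$ gives one of $Q_0$ of the same size.

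By Lemma 3.3, each indicator $\mathbf 1[v_i=a,\,v_j=b]$ with $i\ne j$ is affine on $Q_0$. Summing over $b$, so is $\mathbf 1[v_i=a]$. Identify $v$ with the $K$-element set $\{(i,v_i):i\in[K]\}$. For each $X\subseteq[K]\times[N]$, the function

$$M(X,v)=(|X\cap v|-1)^2$$

therefore extends to a nonnegative affine function on $Q_0$.

By Farkas' lemma, each such function is a nonnegative combination of the $r$ slacks of the formulation and the constant 1. Fixing one lift of each $v$ writes $M$ as a sum of $r+1$ nonnegative matrices of rank at most one (Yannakakis, 1991). Their supports are rectangles $\mathcal X\times\mathcal V$. These cover all $(X,v)$ with $X\cap v=\emptyset$ and contain none with $|X\cap v|=1$.

Fix one rectangle. Choose $X$ uniformly at random, and for $v\in\mathcal V$ put

$$\mu(v)=\Pr[X\in\mathcal X\text{ and }X\cap v=\emptyset].$$

Let $s=\lceil 2^KK\ln N\rceil$. Suppose $v$ belongs to a *sunflower* of $s$ members of $\mathcal V$, that is, to $s$ sets whose pairwise intersections all equal one core. If $X\in\mathcal X$ misses $v$, then it misses the core, so it meets no petal in exactly one element. The petals are disjoint and nonempty, and each is met in exactly one element with probability at least $2^{-K}$. Thus

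$$\mu(v)\le(1-2^{-K})^s\le N^{-K}.$$

Every family of more than $K!\,s^K$ sets of size $K$ contains such a sunflower (Erdős and Rado, 1960). So at most $K!\,s^K$ members of $\mathcal V$ lie in none, and $\sum_{v\in\mathcal V}\mu(v)\le K!\,s^K+1$. Summing over the rectangles gives

$$2^{-K}N^K\le(r+1)(K!\,s^K+1).\qquad ∎$$

The next proof uses the rectangle view of DNNFs (Bova et al., 2016) and biclique-free graphs, as in Berkholz and Vinall-Smeeth (2023).

**Theorem 3.6.** There are arbitrarily large ensembles of depth 2 and constant precision, without cavities, for which every DNNF of the counterexample function has size at least $n^{e-\varepsilon}$.

*Proof.* Let $s=\lceil3\log_2N\rceil$. A random $K$-partite graph with edge probability $1/2$ has $2^{-\binom K2}N^K$ cliques of size $K$ in expectation. The probability that two of its parts contain a $K_{s,s}$ is at most $K^2N^{2s}2^{-s^2}=o(1)$. Since no such graph has more than $N^K$ cliques, some $G$ has $\Omega(N^K)$ cliques and no such biclique. Apply Lemma 3.4 to $G$, so that models of the counterexample function correspond to cliques.

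For each symbol, fix one coordinate in which it occurs. Call a symbol *free* in a set of models if it takes at least $s$ different digits there.

*Claim.* Suppose a nonempty set of models is a Cartesian product over a partition of the Boolean variables. Then the variables of each coordinate vary in at most one factor. Moreover, the coordinates of all free symbols vary in the same factor.

Indeed, if the variables for thresholds $\tau<\tau'$ of one coordinate varied in different factors, some model would assert both $x_i<\tau$ and $x_i\ge\tau'$. If two free symbols varied in different factors, all combinations of their digits would occur, giving a $K_{s,s}$. This proves the claim. When a free symbol exists, call its factor *heavy*.

Take a DNNF, with constants eliminated. For a gate $\gamma$, let $\mathrm{var}(\gamma)$ be the set of variables below it, and let $I(\gamma)$ be the set of assignments to these variables that satisfy $\gamma$. Let $O(\gamma)$ be the set of assignments $\beta$ to the other variables such that $I(\gamma)\times\{\beta\}$ consists of models. Put $S(\gamma)=I(\gamma)\times O(\gamma)$.

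Given a model $\omega$, we walk down the circuit, maintaining that $\omega\in S(\gamma)$ and that $I(\gamma)$ is heavy in $S(\gamma)$. This holds at the root. There are more than $s^K$ models, so some symbol is free. Variables not mentioned by the circuit form one-bit factors, which cannot be heavy because $s>2$.

At an $\wedge$-gate, $S(\gamma)$ is the product of $O(\gamma)$ and the sets $I(\eta)$ of the children $\eta$. One of the latter is heavy. Since $S(\gamma)\subseteq S(\eta)$, we may move to that child.

At an $\vee$-gate, choose a child $\eta$ satisfied by $\omega$, and put

$$R=I(\eta)\times\{0,1\}^{\mathrm{var}(\gamma)\setminus\mathrm{var}(\eta)}\times O(\gamma).$$

Then $\omega\in R\subseteq S(\gamma)\cap S(\eta)$. If $R$ has no free symbol, stop and charge $\omega$ to this wire. Otherwise consider the heavy factor of $R$. It is not a one-bit factor. It is not $O(\gamma)$ either, since $O(\gamma)$ would then be heavy in $S(\gamma)$. So it is $I(\eta)$, and we may move to $\eta$.

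A literal has $|I(\gamma)|=1$ and cannot satisfy the invariant, so the walk stops at a wire. The set $R$ depends only on that wire and contains fewer than $s^K$ models. Hence there are $\Omega(N^K/s^K)$ wires. ∎

**Theorem 3.7.** There are arbitrarily large instances with depth 2, constant precision and cavities on at most two features, for which every monotone circuit for the cavity function has size at least $n^{e-\varepsilon}$.

*Proof.* Apply Lemma 3.4 to the complete $K$-partite graph, so that the counterexamples are all the proper pairs. For every link between distinct symbols, make a cavity of each cell of its grid on which both digits are defined. There are $O(N^{2t+1})$ cavities.

Given a graph on $[N]$, set the bit of a cavity with digits $a,b$ to the indicator of the edge $ab$, or to 0 if $a=b$. The cavity function is then true exactly when the graph has a $K$-clique. For fixed $K\ge3$, monotone circuits for this property have size $\Omega((N/\log N)^K)$ (Alon and Boppana, 1987). ∎

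## 4 An Optimal Encoding

Our encodings all come from one polynomial. Introduce a variable $a_{i,v}$ for each coordinate $i$ of the pair and each of its values $v$. Write $a(\cdot)$ for the product of these variables over the listed coordinates. Introduce variables $w_B,w'_B$ for each leaf or cavity $B$. The *pair polynomial* is

$$P=\sum_{(y,z,z')}a(y,z,z')\prod_{B\ni(y,z)}w_B\prod_{B\ni(y,z')}w'_B .$$

In this section, *computing* a polynomial means constructing a circuit for it from the variables, the constant 1 and binary $+$ and $\times$ gates. The construction time bounds the circuit size. Since there is no subtraction, the circuit can be evaluated in any commutative semiring.

### 4.1 Sums over Boxes

**Lemma 4.1.** Given $M'$ weighted boxes on a fixed number $D$ of axes, each with at most $M\ge2$ values, the products $\prod_{B\ni x}w_B$ for all points $x$ can be computed in time $O((M^D+M')\log^DM)$.

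*Proof.* Partition each box into $O(\log^DM)$ products of dyadic intervals. For each of the $O(M^D)$ dyadic boxes, multiply the weights assigned to it. Each point lies in $O(\log^DM)$ dyadic boxes, and we multiply their results. ∎

We will use the following *splitting rule*. Given a multiset of $M$ gaps, an axis can be split into at most $r$ intervals, each with at most $M/r$ of these gaps in its interior. To do so, scan from the left and split at a gap whenever including it would exceed $M/r$.

The next lemma combines the partition of Overmars and Yap (1991) with the simplification step of Chan (2013).

**Lemma 4.2.** Fix $D\ge2$. Suppose each of $D$ axes has at most $3q^2$ weighted values and is partitioned into at most $q$ intervals, called *blocks*. Given at most $q^2$ weighted boxes, the sums

$$\sum_{x\in Z}a(x)\prod_{B\ni x}w_B$$

for all products $Z$ of blocks can be computed in total time $q^{D+o(1)}$.

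*Proof.* Call this an instance of order $q$. Fix an integer $r\ge2D$. If $q<r$, use direct enumeration, in time $r^{O(1)}$.

Otherwise partition the space into cells, one axis at a time. Having chosen intervals $I_1,\dots,I_{i-1}$, split axis $i$ by the common refinement of three applications of the splitting rule:

- into at most $2r$ intervals, for the endpoints of all boxes;
- into at most $2r$ intervals, for the endpoints of boxes that cut one of $I_1,\dots,I_{i-1}$;
- into at most $r$ intervals, for the block boundaries.

Each resulting interval $I_i$ is cut by at most $q^2/r$ boxes. Hence at most $(i-1)q^2/r$ boxes cut an earlier interval, and at most $(i-1)q^2/r^2$ of them also cut $I_i$.

We obtain at most $(5r)^D$ cells. Put $q'=Dq/r$. In each cell, at most $\binom D2q^2/r^2\le q'^2$ boxes cut two or more sides, and each side meets at most $q/r+1\le q'$ blocks.

Every other box either misses the cell or restricts at most one coordinate within it. Absorb its weight into the weights of the values of that coordinate, or of the first coordinate if it contains the cell. Lemma 4.1 does this for all such boxes in time $O(q^2\log q)$.

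Next merge consecutive values that are separated by neither a remaining endpoint nor a block boundary, adding their weights. At most $2q'^2+q'\le3q'^2$ values remain per axis. This is an instance of order $q'$. Solve it recursively, and add each output to the sum for the corresponding $Z$.

If $\rho(q)q^D$ denotes the worst-case running time, then

$$\rho(q)\le(5D)^D\rho(Dq/r)+r^{O(1)}\log q .$$

For a large initial order $q$, use $r=2^{\lceil\sqrt{\log_2q}\rceil}$ throughout. The recursion has depth $O(\sqrt{\log q})$, so $\rho(q)=2^{O(\sqrt{\log q})}$. ∎

### 4.2 Refining Shared Features while Merging Sensitive Ones

When $k$ is large, we sum over $z$ for every $y$. As we narrow down $y$, fewer boxes remain undecided, and these boxes distinguish fewer values of $z$. We can therefore coarsen the sensitive axes at the rate at which we refine the shared ones.

**Lemma 4.3.** If $k\ge2$, the polynomials

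$$P_y=\sum_za(z)\prod_{B\ni(y,z)}w_B$$

can be computed for all $y$ in total time $n^{\max(d/2,\,m)+o(1)}$.

*Proof.* On each shared axis, take the multiset of all box endpoints together with one copy of every gap. It has at most $3n$ elements. Repeatedly applying the splitting rule with $r=2$ gives nested partitions. At level $j$ there are at most $2^j$ intervals, each with at most $3n/2^j$ elements in its interior. At level $J=\lceil\log_2n\rceil+2$, all intervals are single values.

A *cell* $\Delta$ of level $j\le J$ is a product of level-$j$ intervals. Let $\mathrm{cut}(\Delta)$ be the set of boxes that cut one of its sides. There are $O(n/2^j)$ of them. Their endpoints divide each sensitive axis into $O(n/2^j)$ blocks. Let $\Gamma(\Delta)$ be the set of products of these blocks.

Write $B=B^y\times B^z$. For each $Z\in\Gamma(\Delta)$, we compute

$$T(\Delta,Z)=\sum_{z\in Z}a(z)\prod_{B:\ B^y\supseteq\Delta,\ z\in B^z}w_B .$$

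Start at level $j_0=\lceil\frac12\log_2n\rceil$. There are $O(n^{m/2})$ cells. For each, Lemma 4.2 applies with $D=k$ and $q=O(\sqrt n)$. This takes time $n^{d/2+o(1)}$ in total.

Now let $\Delta'\subseteq\Delta$ be cells of levels $j+1$ and $j$. Since $\mathrm{cut}(\Delta')\subseteq\mathrm{cut}(\Delta)$, the partition $\Gamma(\Delta')$ coarsens $\Gamma(\Delta)$. A box with $B^y\supseteq\Delta'$ satisfies exactly one of $B^y\supseteq\Delta$ and $B\in\mathrm{cut}(\Delta)$. In the second case, $B^z$ is a union of members of $\Gamma(\Delta)$. Therefore

$$T(\Delta',Z')=\sum_{\substack{Z\in\Gamma(\Delta)\\ Z\subseteq Z'}}T(\Delta,Z)\prod_{\substack{B\in\mathrm{cut}(\Delta)\\ B^y\supseteq\Delta',\ B^z\supseteq Z}}w_B .$$

By Lemma 4.1, the whole table for $\Delta'$ takes time $O((n/2^j)^k\log^kn)$. The entire level thus takes time

$$O\big(2^{jm}(n/2^j)^k\log^kn\big).$$

This bound is geometric in $j$, so it is largest at $j_0$ or at $J$. There it is $O(n^{d/2}\log^kn)$ and $O(n^m\log^kn)$, respectively.

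At level $J$ we have $\Delta=\{y\}$ and $\mathrm{cut}(\Delta)=\emptyset$. The table then has one entry, which is $P_y$. ∎

**Theorem 4.4.** The pair polynomial can be computed in time $n^{e+o(1)}$.

*Proof.* If $k\le d/3$, regard the conditions $(y,z)\in B$ and $(y,z')\in B$ as at most $2n$ boxes in $d+k$ dimensions. Apply Lemma 4.2 with $q=\sqrt{2n}$ and one block per axis.

If $k>d/3$, then $k\ge2$ and $e=\max(d/2,m)$. Apply Lemma 4.3 to both inputs, obtaining $P_y$ and its primed version $P'_y$. Then $P=\sum_ya(y)P_yP'_y$, a sum of at most $n^m$ terms. ∎

### 4.3 The Linear Formulation

We now use the standard passage from dynamic programs to linear programs (Martin et al., 1990; Hrubeš and Yehudayoff, 2021).

**Theorem 4.5.** For every ensemble, a linear formulation of $Q$ of size $n^{e+o(1)}$ can be constructed in time $n^{e+o(1)}$. The maximum of $f(y,z)-f(y,z')$ can be found in the same time, for arbitrary real leaf values.

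*Proof.* Put a nonnegative flow on each wire of the circuit for $P$. Let $\phi(\gamma)$ be the total flow on the wires from gate $\gamma$ to its parents, with $\phi=1$ at the output. Require the two input wires of a $+$-gate $\gamma$ to carry $\phi(\gamma)$ in total. Require each input wire of a $\times$-gate $\gamma$ to carry $\phi(\gamma)$. Project onto the values of $\phi$ at the variables.

Every exponent vector of $P$ lies in this projection: unfold a derivation of its monomial into a tree, and count the uses of each wire.

Conversely, assign a real cost $c_\xi$ to each variable $\xi$, and cost 0 to the constant 1. Let $u(\gamma)$ be the value of $\gamma$ in the $(\max,+)$ semiring. At an internal gate, $\phi(\gamma)u(\gamma)$ is at least the flow-weighted sum of the values of its inputs. Adding these inequalities and cancelling gives

$$\sum_\xi c_\xi\,\phi(\xi)\le u(\text{output}).$$

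The right side is the largest cost of an exponent vector. Since $c$ was arbitrary, the projection is the convex hull of the exponent vectors. Its leaf coordinates give $Q$.

For the last statement, use costs $\mathrm{val}(B)$ for $w_B$, $-\mathrm{val}(B)$ for $w'_B$, and 0 for all other variables. ∎

## 5 Data-Aware Sensitivity Verification

A counterexample must satisfy two score constraints. We enforce them by tracking both scores through the circuit.

**Theorem 5.1.** For an ensemble of precision $W$, the following can be done in time $n^{e+o(1)}W^4$:

1. construct a deterministic DNNF for the counterexample function;
2. construct a monotone circuit for the cavity function;
3. find a counterexample of maximum utility that avoids the cavities, or report that none exists;
4. compute the number and the total utility of the counterexamples that avoid the cavities.

*Proof.* Rescale so that $\lambda=1$. Take the circuit for $P$ and delete the gates that do not feed the output. There is no cancellation. So for each gate $\gamma$ there is a monomial whose product with the polynomial at $\gamma$ is at most $P$, coefficient by coefficient. This has two consequences.

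- Every monomial at $\gamma$ selects one value for each coordinate in a set that depends only on $\gamma$. The two inputs of a $\times$-gate have disjoint coordinate sets.
- Every monomial at $\gamma$ has coefficient 1 and is determined by the values it selects.

The *score* of a monomial is an element of $\mathbb Z_{2W+1}^2$. Its first component sums $\mathrm{val}(B)$ over the monomial's leaf variables $w_B$, and its second does the same for $w'_B$.

For each gate $\gamma$ and score $\sigma$, create a Boolean gate $[\gamma,\sigma]$. It accepts the selections made by those monomials at $\gamma$ that have score $\sigma$ and contain no cavity variable.

At the inputs, $[a_{i,v},0]$ is the conjunction of threshold literals describing the value $v$. These conjunctions take $O(n)$ wires in total if we share prefixes and suffixes. A leaf variable, or the constant 1, is true at its own score. All other input cases are false. For internal gates, put

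$$[\gamma_1+\gamma_2,\sigma]=[\gamma_1,\sigma]\vee[\gamma_2,\sigma],\qquad
[\gamma_1\times\gamma_2,\sigma]=\bigvee_{\sigma_1+\sigma_2=\sigma}[\gamma_1,\sigma_1]\wedge[\gamma_2,\sigma_2].$$

The first consequence makes this a DNNF, and the second makes it deterministic. Each original gate contributes $O(W^4)$ wires. Since $|f|\le W$, residues at the output determine both raw scores. Taking the disjunction over the scores that satisfy Definition 3.1 proves (1).

For (2), replace each $[a_{i,v},0]$ by true. Replace each cavity variable, at score 0, by the input bit of its cavity.

For (3) and (4), replace $[a_{i,v},0]$ by $\pi_i(v)^2$ on shared coordinates and by $\pi_i(v)$ on the others. Interpret $\wedge$ as multiplication and $\vee$ as maximum or as addition. Unit weights give the number of counterexamples. After unsatisfiable gates are removed, backtracking gives a maximizer. ∎

Theorems 4.5 and 5.1 match all three lower bounds. We can now compare sensitivity with robustness, where the second input is given and the search is over one input only.

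**Corollary 5.2.** For a single input, the optimal exponent is $d/2$, both for linear formulations of the convex hull of the leaf indicators and, at constant precision, for DNNFs of a class. The corresponding exponent for sensitivity is strictly larger if and only if $k<d/2$.

*Proof.* For the upper bounds, apply Lemma 4.2 with $D=d$, followed by the constructions of Theorems 4.5 and 5.1. For the lower bounds, use the layout with $k=0$ and the score $f=1-2U$, whose positive class is the set of cliques. The proofs of Theorems 3.5 and 3.6 then apply unchanged. Finally, for $k\ge1$ we have $e>d/2$ exactly when $k<d/2$. ∎

**The role of depth.** For stumps without cavities, $P$ is a product of sums over single coordinates. Lemma 4.1 computes it in time $O(n\log n)$. The exponent is thus 1 at depth 1 and $e$ at every depth from 2 onward.

**The role of confidence.** Suppose $g=0$ and there are no cavities. Fix any $z_0$. If $(y,z,z')$ is a counterexample, then so is $(y,z_0,z')$ or $(y,z,z_0)$, according to the sign of $f(y,z_0)$. Sensitivity can then be decided by two searches in $d$ dimensions, in time $n^{d/2+o(1)}W^4$. For the decision problem, any cost beyond this therefore comes from the confidence margin or from data-awareness.

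## 6 Extension to Multi-class and Real-Valued Ensembles

**Multi-class ensembles.** Suppose there are $C$ classes, each with a raw score of precision $W$. The pair polytope and the pair polynomial do not involve leaf values, so their constructions are unchanged. In Theorem 5.1, track scores in $\mathbb Z_{2W+1}^{2C}$. For fixed $C$, all four tasks then take time $n^{e+o(1)}W^{4C}$. This holds for any condition on the two score vectors that can be tested in constant time, including the multi-class condition of Varshney et al. (2026).

**Real leaf values.** With unbounded precision, the scores can no longer be tabulated. For large $k$ this costs nothing. For small $k$, we combine the cells of Lemma 4.3 with a meet-in-the-middle search.

**Theorem 6.1.** For binary ensembles with arbitrary real leaf values, the existence of a counterexample avoiding the cavities can be decided in time $n^{e+o(1)}$ if $k>d/3$, and in time $O(n^{0.764d+1})$ for every $k$.

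*Proof.* Treat a cavity as a leaf of value $-\infty$ for the first input and $+\infty$ for the second.

If $k>d/3$, evaluate the circuit of Lemma 4.3 in the $(\max,+)$ and $(\min,+)$ semirings. This gives $\max_zf(y,z)$ and $\min_{z'}f(y,z')$ for every $y$, which we compare with $\delta$ and $-\delta$.

For general $k$, let $\alpha=(3-\sqrt5)/2$, so that $(1-\alpha)^2=\alpha$. Write $y=(y_1,y_2)$, where $y_2$ has $m_2=\lfloor\alpha m\rfloor$ coordinates and $y_1$ has $m_1=m-m_2$. Partition the axes of $y_1$ as in Lemma 4.3, at a level with $2^j=\Theta(n^{1-\alpha})$. Each cell $\Delta$ has $O(n^\alpha)$ values per side, and $\mathrm{cut}(\Delta)$ divides every other axis into $O(n^\alpha)$ blocks.

Fix $\Delta$. Write $f=f_1+f_2$, where $f_1$ collects the boxes in $\mathrm{cut}(\Delta)$. Then $f_1$ depends on $(y_2,z)$ only through their blocks, and $f_2$ does not depend on $y_1\in\Delta$.

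Tabulate $f_1$ by Lemma 4.1, in time $n^{\alpha d+o(1)}$. For every $y_2$ and every product $Z$ of sensitive blocks, compute the maximum $f_2^+(y_2,Z)$ and the minimum $f_2^-(y_2,Z)$ of $f_2$ over $z\in Z$. By Lemma 4.2, or Lemma 4.1 when $k=1$, this takes time $n^{m_2+\max(1,k/2)+o(1)}$.

For each product $Y$ of blocks of $y_2$ and each $Z,Z'$, we must decide whether some $y_1\in\Delta$ and $y_2\in Y$ satisfy

$$f_1(y_1,Y,Z)+f_2^+(y_2,Z)\ge\delta,\qquad f_1(y_1,Y,Z')+f_2^-(y_2,Z')\le-\delta .$$

Sort the points of $Y$ by $f_2^+$, and record suffix minima of $f_2^-$. One binary search then handles each $y_1$. Over all $Y,Z,Z'$, this takes time

$$n^{2\alpha k+o(1)}\,(n^{\alpha m}+n^{m_2})=n^{\alpha(m+2k)+o(1)}.$$

Since $\max(1,k/2)\le2\alpha k+0.24$, all the work for one cell takes time $n^{\alpha(m+2k)+0.24+o(1)}$. The number of cells is $O(n^{(1-\alpha)m_1})=O(n^{\alpha m+0.62})$. The total is $n^{2\alpha d+0.86+o(1)}$, and $2\alpha<0.764$. ∎

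## 7 Conclusion

We determined the optimal size of three kinds of sensitivity encoding. In each case the exponent is the median of $d/2$, $d-k$ and $(d+k)/2$. Trees of depth 2 already require this exponent, while greater depth, cavities, product utilities and additional classes do not increase it.

These are worst-case results for fixed $d$. The hidden factors grow quickly with $d$, and we have not evaluated the algorithms experimentally. Two questions remain open: whether branch-and-cut obeys the same lower bound, and what the right exponent is for exact verification with real leaf values when $k\le d/3$.
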